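# A Short Correctness Proof for Computing Well-founded Models of Hybrid MKNF with Classical Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheela, Rey and De Grancey give a three-phase procedure for ground hybrid MKNF knowledge bases whose nondisjunctive rules may contain classical negation. Their main theorem says that the procedure returns the well-founded model when there is one, and otherwise correctly reports inconsistency or the absence of such a model. We give a short proof directly from the semantics. A single least-fixpoint operator describes all three-valued models, and no propagation step excludes one of them. One implication in the original definition of a stable partition has to be reversed, as we show by example. The assertions of the theorem about MKNF models do not depend on this correction.

## 1 Introduction

Hybrid MKNF combines a Description Logic (DL) ontology with nonmonotonic rules inside the logic of Minimal Knowledge and Negation as Failure [2, 3]. Knorr, Alferes and Hitzler [4] gave it a three-valued semantics, in which the well-founded model is the model that commits to the least information. Sheela, Rey and De Grancey [1] allow classically negated atoms in the rules and call the resulting language hMKNF¬.

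Classical negation makes the well-founded model harder to find than in logic programming. Suppose that an ontology asserts $\mathsf{Occ}$, meaning that a track section is occupied, and that a train is governed by the rules

$$
\mathbf K\,\mathsf{Hold}\leftarrow\mathbf{not}\,\mathsf{Go},\qquad
\mathbf K\,\mathsf{Go}\leftarrow\mathbf{not}\,\mathsf{Hold},\qquad
\mathbf K\,\neg\mathsf{Occ}\leftarrow\mathbf{not}\,\mathsf{Hold}.
$$

The first two rules alone leave $\mathsf{Hold}$ and $\mathsf{Go}$ undefined. The head of the third rule is false, however, so its body must be false and the train must be held.

Liu and You [5] showed that a consistent knowledge base need not have a well-founded model, and they characterized three-valued models by stable partitions. Ji, Liu and You [7] introduced propagation operators for two-valued models. The procedure of [1] draws on both works: it iterates a well-founded operator, then adds unit propagation, and finally enumerates the remaining candidates. Its correctness is the main theorem of that paper [1, Thm. 4.1], and is argued through a chain of nine statements.

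We reprove this theorem for all ground hMKNF¬ knowledge bases, with the definition of stable partition corrected as in Section 3.1. No result of [1], and no earlier theorem about MKNF, is assumed. The proof has three steps.

1. Once the **not**-atoms are fixed, a satisfiable knowledge base has a largest satisfying pair of sets of interpretations, and we can write this pair down. This identifies the three-valued models with the stable partitions (Section 3).
2. A propagation step retains its input, and stays below every stable partition that was above its input. No monotonicity of the propagation operators is needed (Sections 4.1 and 4.2).
3. The three assertions of the theorem follow from this invariant (Section 4.4).

All proofs are in Appendix B.

### 1.1 Three-valued semantics for MKNF

We adopt the standard name assumption [3]. Thus first-order interpretations range over one fixed set, and satisfiability and entailment refer to that set. An *interpretation pair* $(M,N)$ consists of sets of interpretations with $\emptyset\ne N\subseteq M$. The truth values are $\mathbf f<\mathbf u<\mathbf t$.

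We only need formulas built by conjunction and implication from $\mathbf K\varphi$ and $\mathbf{not}\,\varphi$, where $\varphi$ is a first-order sentence. The value of such a formula in an MKNF structure $(I,\langle M',N'\rangle,\langle M,N\rangle)$ does not depend on $I$, so we call it the value *under* $(M',N';M,N)$. It is defined as follows [4].

- $\mathbf K\varphi$ is $\mathbf t$ if $\varphi$ holds throughout $M'$, is $\mathbf f$ if $\varphi$ fails somewhere in $N'$, and is $\mathbf u$ otherwise.
- $\mathbf{not}\,\varphi$ is $\mathbf t$ if $\varphi$ fails somewhere in $N$, is $\mathbf f$ if $\varphi$ holds throughout $M$, and is $\mathbf u$ otherwise.
- A conjunction takes the least value of its conjuncts. The empty conjunction is $\mathbf t$.
- An implication is $\mathbf t$ if its consequent has at least the value of its antecedent, and is $\mathbf f$ otherwise.

An interpretation pair $(M,N)$ is a *three-valued MKNF model* of $\psi$ if two conditions hold. First, $\psi$ is true under $(M,N;M,N)$. Second, $\psi$ is not true under $(M',N';M,N)$ for any other interpretation pair with $M\subseteq M'$ and $N\subseteq N'$, where only pairs with $M'=N'$ are considered if $M=N$.

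A formula with no model is *MKNF-inconsistent*. A model $(M,N)$ is the *well-founded model* if every model $(M_1,N_1)$ satisfies $M_1\subseteq M$ and $N\subseteq N_1$.

### 1.2 Hybrid MKNF

A ground hybrid MKNF knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology $\mathcal O$, with first-order translation $\pi(\mathcal O)$, and a finite set $\mathcal P$ of rules

$$
\mathbf KH\leftarrow \mathbf KA_1,\dots,\mathbf KA_k,\ \mathbf{not}\,B_1,\dots,\mathbf{not}\,B_m
$$

over ground atoms. A rule is read as the implication from the conjunction of its body to its head. The models of $\mathcal K$ are those of $\pi(\mathcal K)$, the conjunction of $\mathbf K\pi(\mathcal O)$ and all the rules. As usual, we assume that satisfiability of $\pi(\mathcal O)$ together with finitely many ground literals is decidable.

## 2 Extension with Classical Negation

In an hMKNF¬ knowledge base, each of $H$, $A_i$ and $B_j$ may be an atom or the classical negation of an atom. The semantics is unchanged. For the rule $r$ displayed above, put

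$$
h(r)=\mathbf KH,\qquad b^+(r)=\{\mathbf KA_1,\dots,\mathbf KA_k\},\qquad n(r)=\{\mathbf KB_1,\dots,\mathbf KB_m\}.
$$

The set $n(r)$ is denoted $\mathbf K(b^-(r))$ in [1]. We write $\overline\xi$ for the complement of a literal $\xi$, and $\overline{h(r)}$ for $\overline H$. The sign of a literal will play no part in the proofs.

From now on, $\mathcal K$ is a fixed ground hMKNF¬ knowledge base.

## 3 Three-valued Model for hMKNF¬

Let $\mathsf{EKA}$ be the finite set of modal atoms occurring in some $\{h(r)\}\cup b^+(r)\cup n(r)$, and write $X^c=\mathsf{EKA}\setminus X$. A *partial partition* is a pair $(T,F)$ of disjoint subsets of $\mathsf{EKA}$. We write $(X,Y)\sqsubseteq(T,F)$ if $X\subseteq T$ and $Y\subseteq F$.

For $X\subseteq\mathsf{EKA}$ and a set $L$ of interpretations, define

$$
\begin{aligned}
\mathsf{OB}_X&=\{\pi(\mathcal O)\}\cup\{\xi\mid \mathbf K\xi\in X\},\\
\mathrm{Mod}(X)&=\{I\mid I\models\mathsf{OB}_X\},\\
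\mathrm{Th}(L)&=\{\mathbf K\xi\in\mathsf{EKA}\mid I\models\xi\text{ for all }I\in L\}.
\end{aligned}
$$

Both $\mathrm{Mod}$ and $\mathrm{Th}$ reverse inclusions. For $L\subseteq\mathrm{Mod}(\emptyset)$, the definitions give

$$
L\subseteq \mathrm{Mod}(X)\iff X\subseteq\mathrm{Th}(L). \tag{1}
$$

Call $X$ *saturated* if it contains every $\mathbf K\xi\in\mathsf{EKA}$ with $\mathsf{OB}_X\models\xi$, that is, if $\mathrm{Th}(\mathrm{Mod}(X))=X$. For $L\subseteq\mathrm{Mod}(\emptyset)$, the set $\mathrm{Th}(L)$ is saturated, since $L\subseteq\mathrm{Mod}(\mathrm{Th}(L))$.

An interpretation pair $(M,N)$ *induces* the partial partition $(\mathrm{Th}(M),\mathrm{Th}(N)^c)$, which lists its true and its false modal atoms. A partial partition $(T,F)$ *induces* the pair $(\mathrm{Mod}(T),\mathrm{Mod}(F^c))$.

### 3.1 Stable Partition

**Definition 3.1 (Stable partition).** A partial partition $(T,F)$, with induced pair $(M,N)$, is *stable* if the following hold.

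- (i) $\mathsf{OB}_{F^c}$ is satisfiable.
- (ii) $T$ and $F^c$ are saturated, and every rule is true under $(M,N;M,N)$.
- (iii) Let $(T',F')\neq(T,F)$ be a partial partition with $T'\subseteq T$ and $F\subseteq F'$, and let $(M',N')$ be its induced pair. Then $T'$ is not saturated, or $\mathsf{OB}_{F'^c}\models\xi$ for some $\mathbf K\xi\in F'\setminus F$, or some rule is false under $(M',N';M,N)$.

This is [1, Def. 3.5] with one correction. In place of the saturation of $F^c$, the printed definition requires that $\mathsf{OB}_{F^c}\not\models\xi$ imply $\mathbf K\xi\in F$. Every $F$ has that property, and saturation is the converse implication. Without saturation, the procedure's output need not be the least stable partition (Example A.2).

**Definition 3.2.** For $S,X\subseteq\mathsf{EKA}$, let

$$
\begin{aligned}
T^S(X)&=\mathrm{Th}(\mathrm{Mod}(X))\cup\{h(r)\mid b^+(r)\subseteq X,\ n(r)\subseteq S\},\\
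TU^S(X)&=\mathrm{Th}(\mathrm{Mod}(X))\cup\{h(r)\mid b^+(r)\subseteq X,\ n(r)\subseteq S,\ \mathsf{OB}_X\not\models\overline{h(r)}\},
\end{aligned}
$$

where $r$ ranges over $\mathcal P$. Both sets contain $X$, so iterating either operator from $\emptyset$ reaches a fixpoint. These fixpoints are $\Gamma(S)$ and $\Gamma'(S)$, respectively. A partial partition $(T,F)$ *passes the test* if

$$
T=\Gamma(F),\qquad F^c=\Gamma'(T^c),\qquad \mathsf{OB}_{\Gamma(T^c)}\text{ is satisfiable}.
$$

This is the test used by the algorithms of [1]. We define $\Gamma'$ by the iteration prescribed there, since $TU^S$ need not have a least fixpoint (Example A.3).

Call $X$ *$S$-closed* if $T^S(X)\subseteq X$. This means that $X$ is saturated and contains the head of every rule with $b^+(r)\subseteq X$ and $n(r)\subseteq S$. Since $T^S(X)$ is monotone in both $X$ and $S$, the set $\Gamma(S)$ is the least $S$-closed set, and $\Gamma$ is monotone.

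The next lemma is the only place where rules are evaluated.

**Lemma 3.1.** *Let $(M,N)$ be an interpretation pair inducing $(T,F)$, and let $(M',N')$ be an interpretation pair with $M'\subseteq\mathrm{Mod}(\emptyset)$. All rules are true under $(M',N';M,N)$ if and only if $\mathrm{Th}(M')$ is $F$-closed and $\mathrm{Th}(N')$ is $T^c$-closed.*

*Proof.* See B.1.

**Proposition 3.1.** *For a partial partition $(T,F)$, being stable and passing the test are each equivalent to*

$$
T=\Gamma(F),\qquad F^c=\Gamma(T^c),\qquad \mathsf{OB}_{F^c}\text{ is satisfiable}. \tag{$\star$}
$$

*Proof.* See B.2.

**Well-founded partition.** The $\sqsubseteq$-least stable partition, if there is one, is called the *well-founded partition*.

**Theorem 3.1.** *Passing to the induced pair is a bijection from the stable partitions onto the three-valued MKNF models of $\mathcal K$. The well-founded partition exists if and only if the well-founded model exists, and then the former induces the latter.*

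*Proof.* See B.3.

## 4 Computation of Well-founded Partition

We now restate the procedure of [1] in this notation. A pair $(X,Y)$ is *contradictory* if $X\cap Y\neq\emptyset$ or $\mathsf{OB}_X$ is unsatisfiable.

### 4.1 Phase 1: Fixpoint Computation of Well-founded Operator

For $R\subseteq\mathcal P$, let $\mathrm{head}(R)=\{\xi\mid \mathbf K\xi=h(r)\text{ for some }r\in R\}$.

**Definition 4.1 (Unfounded set).** Let $(X,Y)$ be a partial partition. A *support* of a literal $H$ is a set $R\subseteq\mathcal P$ such that

- (S1) $R$ is inclusion-minimal with $\mathrm{head}(R)\cup\mathsf{OB}_X\models H$, and
- (S2) $\mathrm{head}(R)\cup\mathsf{OB}_X\cup\{\overline\xi\}$ is satisfiable for each $\mathbf K\xi\in Y$.

A set $U\subseteq\mathsf{EKA}$ is *unfounded* with respect to $(X,Y)$ if, for each $\mathbf KH\in U$, either $\mathsf{OB}_X\models\overline H$ or every support of $H$ contains a *blocked* rule. Here $r$ is blocked if $n(r)$ meets $X$ or $b^+(r)$ meets $Y\cup U$.

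Enlarging $U$ keeps blocked rules blocked. Hence the union $F_{\mathcal K}(X,Y)$ of all unfounded sets is unfounded. The *well-founded operator* is

$$
W(X,Y)=\bigl(T^Y(X),\ F_{\mathcal K}(X,Y)\bigr).
$$

**Algorithm 1.** Iterate $W$ from $(\emptyset,\emptyset)$, and return $\bot$ if a contradictory pair is produced. Otherwise let $(T_\omega,F_\omega)$ be the fixpoint reached. Return it if it passes the test, and go to Phase 2 if it does not.

### 4.2 Phase 2: Unit Propagation

**Definition 4.2 (Unit propagation).** Put $X'=T_\omega\cup X$ and $Y'=F_\omega\cup Y$. Call a rule $r$ *refuted* if $\mathsf{OB}_{X'}\models\overline{h(r)}$.

- $\mathbf Ka\in UPT(X,Y)$ if some refuted rule $r$ has $b^+(r)\subseteq X'$, $n(r)\cap X'=\emptyset$ and $n(r)\setminus Y'=\{\mathbf Ka\}$.
- $\mathbf Ka\in UPF(X,Y)$ if some refuted rule $r$ has $n(r)\subseteq Y'$, $b^+(r)\cap Y'=\emptyset$ and $b^+(r)\setminus X'=\{\mathbf Ka\}$.

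The *extending operator* is

$$
E(X,Y)=\bigl(T^Y(X)\cup UPT(X,Y),\ F_{\mathcal K}(X,Y)\cup UPF(X,Y)\bigr).
$$

**Algorithm 2.** Iterate $E$ from $(\emptyset,\emptyset)$, and return $\bot$ if a contradictory pair is produced. Otherwise let $(T_E,F_E)$ be the fixpoint reached. Return it if it passes the test, and go to Phase 3 if it does not.

One proposition covers both phases.

**Proposition 4.1.** *Let $(X,Y)$ be a partial partition.*

- *(a) $(X,Y)\sqsubseteq W(X,Y)\sqsubseteq E(X,Y)$.*
- *(b) If $(T,F)$ is stable and $(X,Y)\sqsubseteq(T,F)$, then $W(X,Y)\sqsubseteq(T,F)$. If also $(T_\omega,F_\omega)\sqsubseteq(T,F)$, then $E(X,Y)\sqsubseteq(T,F)$.*

*Proof.* See B.4.

### 4.3 Phase 3: Guess-and-Check Approach

**Algorithm 3.** Let $\mathcal S$ be the set of partial partitions that extend $(T_E,F_E)$ and pass the test. Return $\bot$ if $\mathcal S$ is empty. Return the $\sqsubseteq$-least element of $\mathcal S$ if there is one. Otherwise return `NoWFM`.

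### 4.4 Well-founded Model

**Theorem 4.1** ([1, Thm. 4.1], with stability as in Definition 3.1). *For every ground hMKNF¬ knowledge base $\mathcal K$, Algorithms 1–3 terminate, and their output $\mathsf{Out}(\mathcal K)$ has the following properties.*

1. *If $\mathsf{Out}(\mathcal K)=\bot$, then $\mathcal K$ is MKNF-inconsistent.*
2. *If $\mathsf{Out}(\mathcal K)=(T_W,F_W)$, then this pair is the well-founded partition, and it induces the well-founded model of $\mathcal K$.*
3. *If $\mathsf{Out}(\mathcal K)=$ `NoWFM`, then $\mathcal K$ has a three-valued model but no well-founded model.*

*Proof.* See B.5.

The algorithms use the test and never use Definition 3.1 itself. The correction therefore affects only the phrase "is the well-founded partition" in part 2.

## 5 Discussion and Related Works

The only earlier proof of the whole theorem that we know is in [1, App. B]. Table 1 compares the two arguments.

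| Aspect | Proof in [1] | Present proof |
|---|---|---|
| Models and partitions | Canonical form of models by six cases, then evaluation, maximality and order (Prop. B.1, Lemmas B.1–B.2, Thms. B.1–B.2) | One explicit largest pair, with the canonical form as a by-product |
| Stability test | Stagewise analysis of two operators (Prop. B.2) | The two operators agree wherever the test needs them |
| Propagation | A separate induction for each phase (Props. B.3–B.4) | One statement about a single step |
| Termination | Monotonicity of $W$ and $E$ | Each step retains its input |

*Table 1: Comparison of the two proofs.*

The shorter route also settles several points left open in [1]. The operators $TU^S$ and $E$ are said there to be monotone, but they are not (Examples A.1 and A.3). The unfounded-set case of Prop. B.3 uses the inclusion that it is meant to establish. The proof of Prop. B.2 treats one direction only, and the final proof does not discuss part 3.

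Most of our ingredients have precedents. For rules without classical negation, the fixpoint characterization of three-valued models is due to Liu and You [5], who later recast it in approximation fixpoint theory [6, Thm. 5]. Condition $(\star)$ has the form of Van Gelder's alternating fixpoint [10]. Fixing the negative literals and taking a least model is the idea of Przymusinski's three-valued stable semantics [12], and B.3 applies it directly to sets of interpretations. The term "saturated" is adapted from Killen and You [9], who require this property of both components of a partition.

Soundness of unfounded sets and unit propagation for two-valued MKNF models is proved in [7, Prop. 3.2 and Thm. 4.1]. Our treatment of unfounded sets adapts the standard minimality argument from logic programming [11, 13]. The observation behind Proposition 4.1(a), that an atom already false has no support, appears in [8]. What we add is a short derivation of the whole theorem from the semantics.

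## 6 Conclusion and Future Work

The correctness of the three-phase procedure for ground hMKNF¬ knowledge bases rests on the equations $(\star)$ and on one invariant. The proof uses nothing about $W$ and $E$ beyond Proposition 4.1, so it applies to any other propagation operators with those properties. It would be useful to find such operators that avoid Phase 3 more often.

## A Examples

The proofs do not use these examples.

**Example A.1 (Phase 2).** For the knowledge base of the introduction, Phase 1 ends at $(\emptyset,\{\mathbf K\neg\mathsf{Occ}\})$, which fails the test. The third rule is refuted, so $E(\emptyset,\emptyset)$ makes $\mathbf K\mathsf{Hold}$ true. Phase 2 then returns $(\{\mathbf K\mathsf{Hold}\},\{\mathbf K\mathsf{Go},\mathbf K\neg\mathsf{Occ}\})$. The first component of $E(\emptyset,\{\mathbf K\mathsf{Hold}\})$ does not contain $\mathbf K\mathsf{Hold}$, so $E$ is not monotone.

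**Example A.2 (The correction is necessary).** Let $\pi(\mathcal O)=a\supset b$, with rules $\mathbf Ka\leftarrow\mathbf Ka$ and $\mathbf Kb\leftarrow\mathbf{not}\,b$. Phase 1 returns $(\emptyset,\{\mathbf Ka\})$.

Now consider $(T,F)=(\emptyset,\{\mathbf Kb\})$. The set $\mathsf{OB}_{F^c}$ is satisfiable and $T$ is saturated. In the induced pair both modal atoms are undefined, so both rules are true. The only competitor in (iii) is $(\emptyset,\{\mathbf Ka,\mathbf Kb\})$, which makes the second rule false.

Thus $(T,F)$ meets the printed definition in [1], although it does not extend the output. Definition 3.1 excludes it, because $\mathsf{OB}_{F^c}\models b$.

**Example A.3 (The operator $TU^S$).** Take an empty ontology, the fact $\mathbf Ka$, and the rule $\mathbf K\neg a\leftarrow\mathbf K\neg a$. Then $TU^S(\emptyset)=\{\mathbf Ka\}$, while $\{\mathbf Ka\}$ and $\{\mathbf K\neg a\}$ are both fixpoints. So $TU^S$ is not monotone and has no least fixpoint.

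## B Proofs

### B.1 Proof of Lemma 3.1

The sets $\mathrm{Th}(M')$ and $\mathrm{Th}(N')$ are saturated. A rule $r$ is true exactly when a true body implies a true head, and a non-false body implies a non-false head. By Section 1.1, these two conditions read

$$
\begin{aligned}
b^+(r)\subseteq\mathrm{Th}(M')\ \text{ and }\ n(r)\subseteq F\ &\Longrightarrow\ h(r)\in\mathrm{Th}(M'),\\
b^+(r)\subseteq\mathrm{Th}(N')\ \text{ and }\ n(r)\subseteq T^c\ &\Longrightarrow\ h(r)\in\mathrm{Th}(N').
\end{aligned}
$$

Taken over all rules, they are the two closure conditions. ∎

### B.2 Proof of Proposition 3.1

*Stability.* Both stability and $(\star)$ include condition (i), so assume (i). Call a partial partition $(T',F')$ *good* if $T'$ is $F$-closed and $F'^c$ is $T^c$-closed.

By Lemma 3.1, condition (ii) says that $(T,F)$ is good. Given (ii), the second alternative in (iii) says that $F'^c$ is not saturated, because $F'^c\subseteq F^c$ and $F^c$ is saturated. By Lemma 3.1 again, (iii) then says that no other good $(T',F')$ has $T'\subseteq T$ and $F'^c\subseteq F^c$.

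Since $F\subseteq T^c$, we have $\Gamma(F)\subseteq\Gamma(T^c)$. So $(\Gamma(F),\Gamma(T^c)^c)$ is a good partial partition. Every good $(T',F')$ has $\Gamma(F)\subseteq T'$ and $\Gamma(T^c)\subseteq F'^c$. Hence (ii) and (iii) hold together exactly when $T=\Gamma(F)$ and $F^c=\Gamma(T^c)$.

*The test.* Put $S=T^c$. Both the test and $(\star)$ imply that $\mathsf{OB}_{\Gamma(S)}$ is satisfiable, so assume this. If $X\subseteq\Gamma(S)$, $b^+(r)\subseteq X$ and $n(r)\subseteq S$, then $h(r)\in\Gamma(S)$, and therefore $\mathsf{OB}_X\not\models\overline{h(r)}$. Thus $T^S$ and $TU^S$ agree on subsets of $\Gamma(S)$, and their iterations from $\emptyset$ coincide. So $\Gamma'(S)=\Gamma(S)$, and the test is $(\star)$. ∎

### B.3 Proof of Theorem 3.1

Let $(M,N)$ be any interpretation pair, let $(T,F)$ be the partition it induces, and put

$$
M^*=\mathrm{Mod}(\Gamma(F)),\qquad N^*=\mathrm{Mod}(\Gamma(T^c)).
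$$

We claim that

$$
(M,N)\text{ is a model of }\mathcal K\iff (M,N)=(M^*,N^*). \tag{2}
$$

Call an interpretation pair $(M',N')$ *admissible* if $\pi(\mathcal K)$ is true under $(M',N';M,N)$. By Lemma 3.1, this means that $M'\subseteq\mathrm{Mod}(\emptyset)$, that $\mathrm{Th}(M')$ is $F$-closed, and that $\mathrm{Th}(N')$ is $T^c$-closed. There are two consequences.

- Every admissible pair has $M'\subseteq M^*$ and $N'\subseteq N^*$. This follows from (1), because $\Gamma$ gives the least closed sets.
- If $N^*\neq\emptyset$, then $(M^*,N^*)$ is admissible. Indeed, $F\subseteq T^c$ gives $N^*\subseteq M^*$, and saturation gives $\mathrm{Th}(M^*)=\Gamma(F)$ and $\mathrm{Th}(N^*)=\Gamma(T^c)$.

If $(M,N)=(M^*,N^*)$, it is therefore the largest admissible pair, and so it is a model. Conversely, a model $(M,N)$ is admissible, so $M\subseteq M^*$ and $\emptyset\neq N\subseteq N^*$. Thus $(M^*,N^*)$ is admissible. If $M=N$, then $F=T^c$, so $M^*=N^*$. Maximality now forces $(M,N)=(M^*,N^*)$, which proves (2).

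For a model $(M,N)$, applying $\mathrm{Th}$ to (2) gives $T=\Gamma(F)$ and $F^c=\Gamma(T^c)$. Hence $(T,F)$ induces $(M,N)$, and it satisfies $(\star)$ because $N\ne\emptyset$.

Conversely, let $(T,F)$ satisfy $(\star)$. Then $(\mathrm{Mod}(T),\mathrm{Mod}(F^c))$ is an interpretation pair. It induces $(T,F)$ by saturation, so it is a model by (2). With Proposition 3.1, this gives the bijection.

Finally, $\mathrm{Mod}$ and $\mathrm{Th}$ reverse inclusions. For stable partitions and their models we therefore have $(T,F)\sqsubseteq(T_1,F_1)$ if and only if $M_1\subseteq M$ and $N\subseteq N_1$. So a stable partition is least exactly when its model is the well-founded model. ∎

### B.4 Proof of Proposition 4.1

(a) We have $X\subseteq T^Y(X)$. If $\mathbf KH\in Y$, then $H$ has no support, since (S1) contradicts (S2) for $\xi=H$. Thus $Y$ is unfounded, and $Y\subseteq F_{\mathcal K}(X,Y)$. The inclusion $W(X,Y)\sqsubseteq E(X,Y)$ holds by definition.

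(b) We use $(\star)$. Since $T\subseteq F^c$ and $\mathsf{OB}_{F^c}$ is satisfiable, every $\mathbf KH\in\mathsf{EKA}$ satisfies

$$
\mathsf{OB}_T\models\overline H\ \Longrightarrow\ \mathbf KH\in F. \tag{3}
$$

*Derived atoms.* We have $T^Y(X)\subseteq T^F(T)\subseteq T$.

*Unfounded atoms.* Let $U$ be unfounded with respect to $(X,Y)$, and put

$$
\begin{aligned}
R_0&=\{r\in\mathcal P\mid b^+(r)\subseteq F^c\setminus U,\ n(r)\subseteq T^c\},\\
Z&=\{\mathbf KH\in\mathsf{EKA}\mid \mathrm{head}(R_0)\cup\mathsf{OB}_X\models H\}.
\end{aligned}
$$

No rule of $R_0$ is blocked, since $X\subseteq T$ and $Y\subseteq F$. As $F^c$ is $T^c$-closed and contains $X$, we have $\mathrm{head}(R_0)\cup\mathsf{OB}_X\subseteq\mathsf{OB}_{F^c}$. By saturation, this set entails no $\xi$ with $\mathbf K\xi\in F$. Hence $Z\subseteq F^c$, and every subset of $R_0$ satisfies (S2).

Let $\mathbf KH\in Z$. A minimal $R\subseteq R_0$ with $\mathrm{head}(R)\cup\mathsf{OB}_X\models H$ is then a support of $H$ with no blocked rule. Also $\mathsf{OB}_X\not\models\overline H$, by (3). So $\mathbf KH\notin U$, and we obtain $Z\subseteq F^c\setminus U$.

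It follows that every rule with $b^+(r)\subseteq Z$ and $n(r)\subseteq T^c$ lies in $R_0$, and so has its head in $Z$. The set $Z$ is saturated by its definition, so it is $T^c$-closed. Therefore

$$
F^c=\Gamma(T^c)\subseteq Z\subseteq F^c\setminus U,
$$

which gives $U\subseteq F$. This proves $W(X,Y)\sqsubseteq(T,F)$.

*Unit propagation.* Now $X'\subseteq T$ and $Y'\subseteq F$. By (3), a refuted rule $r$ has $h(r)\in F$. Since $F^c$ is $T^c$-closed, either $n(r)$ meets $T$ or $b^+(r)$ meets $F$.

For a rule witnessing $\mathbf Ka\in UPT(X,Y)$, we have $b^+(r)\subseteq T$ and $n(r)\setminus\{\mathbf Ka\}\subseteq F$, which forces $\mathbf Ka\in T$. For a rule witnessing $\mathbf Ka\in UPF(X,Y)$, we have $n(r)\subseteq F$ and $b^+(r)\setminus\{\mathbf Ka\}\subseteq T$, which forces $\mathbf Ka\in F$. ∎

### B.5 Proof of Theorem 4.1

By Proposition 4.1(a), the iterations of Phases 1 and 2 increase in a finite set, so they stop. Phase 3 is a finite search. By Proposition 3.1, the test accepts exactly the stable partitions.

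Starting from $(\emptyset,\emptyset)$ and applying Proposition 4.1(b), first in Phase 1 and then in Phase 2, we see that *every iterate lies below every stable partition*. There are three ways for the procedure to end.

- An iterate is contradictory. A pair below a stable partition cannot be contradictory, so no stable partition exists.
- Phase 1 or Phase 2 returns a partition. It is stable and lies below every stable partition, so it is the least one.
- Phase 3 is reached. Every stable partition extends $(T_E,F_E)$, so $\mathcal S$ is the set of all stable partitions.

In every case, the output is $\bot$ if there is no stable partition, the least stable partition if there is a least one, and `NoWFM` otherwise. Theorem 3.1 turns these three statements into parts 1, 2 and 3. ∎
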